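# Schrödinger Bridges Are Exponentially Harder than Score-Based Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A score-based generative model turns the scores of the noised data into samples in polynomial time. Diffusion Schrödinger bridge methods refine such a model towards the Schrödinger Bridge (SB) between the data and a Gaussian prior, in order to shorten the time horizon $T$ and to approximate optimal transport. We prove that this refinement is intractable in general. Given samples, and the scores at every point and every noise level to accuracy $e^{-d}$, any algorithm needs $e^{\Omega(d)}$ queries to draw one pair from the short-time SB in dimension $d$, even at a fixed accuracy per coordinate. The same holds for estimating the Wasserstein distance to the prior. For data of radius $R$ and longer horizons, we show that the query complexity is $\exp[\Theta(R^2/\sinh^2T)]$, with or without the scores. The obstacle persists when the data distribution is known. If one-way permutations exist, the scores can have polynomial-size circuits while the SB has no polynomial-size generator. Unconditionally, the scores and the probability flow can be $O(1)$-Lipschitz while every approximation of the SB or of the Brenier map has Lipschitz constant $\Omega(\sqrt d)$.

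## 1 Introduction

*Score-Based Generative Modeling* (SGM) samples a data distribution by reversing a diffusion that carries it to a Gaussian prior (Song et al., 2021). Accurate scores yield accurate samples in polynomially many steps, with essentially no assumption on the data (Chen et al., 2023; Benton et al., 2024). The diffusion must however run until it has forgotten its starting point.

De Bortoli et al. (2021) proposed to remove this requirement by solving the SB problem, whose solution reaches the prior exactly at any horizon $T$. Their algorithm approximates Iterative Proportional Fitting (IPF), and its first iteration is SGM. Both IPF and later bridge matching schemes (Shi et al., 2023) have convergence rates when each iteration is carried out exactly (Ghosal and Nutz, 2022; Gentiloni Silveri et al., 2025). This leaves a basic question. Once the first iteration has been solved, can the rest of the way to the SB be covered efficiently? We show that in general it cannot, by any method. We make the following contributions.

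**Computing the bridge from the score.** We prove an unconditional $e^{\Omega(d)}$ lower bound for algorithms that receive both samples and scores. The prior is the standard Gaussian and the cost is quadratic. Earlier lower bounds for transport distances (Niles-Weed and Rigollet, 2022) and maps (Divol et al., 2022) concern learning from samples, which is already hard for SGM, so they do not separate the two problems. Lower bounds for sampling from a score oracle are polynomial (Xun and Price, 2026). Our result also limits the program of polynomial-time transport of Beigi et al. (2025).

**The price of a short horizon.** We determine the query complexity as a function of $T$, up to constants in the exponent. The matching upper bound uses samples only, in the spirit of Rigollet and Stromme (2025). Polynomially many queries suffice only when $T$ is within $O(\log\log d)$ of the time at which the noising process forgets the data.

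**Representing the bridge.** We give two results which hold however a generator is trained. The first rules out polynomial-size generators under a cryptographic assumption. The second rules out Lipschitz generators, for data whose scores have dimension-free regularity. The probability flow map of Kim and Milman (2012) is known to differ from the Brenier map (Lavenant and Santambrogio, 2022). We show that the former can be bi-Lipschitz with universal constants while the latter is far from every $o(\sqrt d)$-Lipschitz map.

**Techniques.** The closest earlier work is Gupta et al. (2024), who show that posterior sampling with diffusion models is cryptographically hard. From them we take the idea of storing the input of a function at a coarse scale and its output in the phase of a fine periodic pattern. In their problem an adversary chooses the measurement. Here there is no measurement, and we show that optimal transport from an isotropic prior creates one. We also use lattice smoothing (Micciancio and Regev, 2007; Bruna et al., 2021), and an overlap gap argument in the style of Gamarnik et al. (2020). Instability was used as an obstruction to sampling by El Alaoui et al. (2022).

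**Notation.** We write $\gamma_\Sigma$ for $\mathcal N(0,\Sigma)$ and its density, and set $\gamma=\gamma_{\mathbf I}$ and $\varphi_s=\gamma_{s^2\mathbf I}$. The letter $\xi$ denotes an independent standard Gaussian vector. Mutual information is $I(X;Y)$, and $\|\cdot\|$ is the operator norm. The constants $c,C>0$ are universal and may differ between statements. Complete proofs are in the supplementary.

## 2 Scores, Schrödinger Bridges and the Query Model

### 2.1 Noising process and score oracles

Let $p_{\rm prior}=\gamma$ on $\mathbb R^d$, and let $p_t$ be the law at time $t$ of

$$\mathrm d\mathbf Y_t=-\mathbf Y_t\,\mathrm dt+\sqrt2\,\mathrm d\mathbf B_t,\qquad \mathbf Y_0\sim p_{\rm data}.\tag{1}$$

An *$\mathtt M$-accurate oracle* is a function $\mathsf s$ such that

$$|\mathsf s(t,x)-\nabla\log p_t(x)|\le\mathtt M\qquad\text{for all }t\ge0,\ x\in\mathbb R^d.\tag{2}$$

This is the uniform bound assumed in Theorem 1 of De Bortoli et al. (2021). It is much stronger than the usual $\mathrm L^2$ guarantee, since it also covers points far from the noised data.

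A *query* is either a fresh sample from $p_{\rm data}$ or an evaluation of $\mathsf s$. Algorithms may be randomized and adaptive, and computation between queries is free. An algorithm solves a problem with $\mathtt M$-accurate scores if it succeeds for every oracle satisfying (2).

### 2.2 Schrödinger bridges

The SB is the path measure closest to (1) in Kullback–Leibler divergence among those with marginals $p_{\rm data}$ at time $0$ and $\gamma$ at time $T$. Write $Y$ for its data endpoint and $X$ for its prior endpoint. The only term of the log transition density of (1) involving both endpoints is $\langle x,y\rangle/\varepsilon$, where

$$\varepsilon=2\sinh T.$$

Hence the law $\pi^\varepsilon$ of $(X,Y)$ attains

$$\mathcal V_\varepsilon=\min\left\{\tfrac12\mathbb E|X-Y|^2+\varepsilon I(X;Y)\ :\ X\sim\gamma,\ Y\sim p_{\rm data}\right\}.\tag{3}$$

A Brownian reference gives the same problem with $\varepsilon=2T$. We allow $\varepsilon=0$. Then $\mathcal V_0=\frac12\mathcal W_2^2(\gamma,p_{\rm data})$ and $\pi^0$ is induced by the Brenier map.

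We will use two elementary properties of (3). Replacing $(Y,\varepsilon)$ by $(bY,b\varepsilon)$, with $b>0$, replaces the optimal pair by $(X,bY)$. If $p_{\rm data}$ is a product of two factors, then $\pi^\varepsilon$ is the product of their bridges, because the cost is additive and the information is superadditive.

## 3 Lower Bounds for Schrödinger Bridges and Generative Modeling

### 3.1 Query complexity at short horizons

**Theorem 1.** *There exist $c,C>0$ such that, for any $d\ge C$, there is a finite family $\mathscr D_d$ of smooth positive densities on $\mathbb R^d$ satisfying*

$$\mathbb E e^{\langle\zeta,Y\rangle}\le2e^{|\zeta|^2/2},\qquad\|\nabla^2\log p_t\|\le Cd\qquad(\zeta\in\mathbb R^d,\ t\ge0),\tag{4}$$

*for which the following holds. Let $\varepsilon\in[0,c]$. No algorithm making at most $e^{cd}$ queries, with $e^{-d}$-accurate scores, solves either of these problems for all $p_{\rm data}\in\mathscr D_d$:*

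*(a) return a pair which, under some coupling, lies within distance $c\sqrt d$ of $(X,Y)\sim\pi^\varepsilon$ with probability at least $2/3$;*

*(b) return a number within $cd$ of $\mathcal V_\varepsilon$ with probability at least $2/3$.*

*Sketch of proof.* The full argument is in Appendices C and D. The data $y=(y_1,y_2)$ have a periodic density multiplied by a Gaussian envelope, whose standard deviations satisfy $L_1\gg L_2$. The position of $y_1$ in a coarse lattice encodes a label $a$. The phase of $y_2$ in a fine lattice encodes $F(a)$, where $F$ is an unknown function.

The score at noise level $\sigma$ looks at the periodic pattern through a window of width about $\sigma$ in both blocks. A narrow window sees at most one label. A wide window erases all phases. A score query therefore reveals at most one value of $F$.

The SB uses windows of widths about $\sqrt{\varepsilon L_1}$ and $\sqrt{\varepsilon L_2}$. Such a window can contain every label and still resolve the phase. As a result, the SB distinguishes a bijective $F$ from one with a small range. Making this distinction takes exponentially many evaluations of $F$. ∎

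By (4) and Chen et al. (2023), SGM samples every member of $\mathscr D_d$ in total variation with polynomially many queries to the same oracle. The separation is therefore exponential.

Problem (a) is implied by sampling $\pi^\varepsilon$ within $1/3$ in total variation, or within $c\sqrt d/2$ in $\mathcal W_2$. Both marginals can be sampled, so the theorem also rules out simulating the bridge in either time direction. At $\varepsilon=0$ it rules out evaluating the Brenier map or its inverse.

The result does not rely on adversarial errors. It also holds if each query returns the exact score plus independent $\mathcal N(0,e^{-d}\mathbf I)$ noise. Indeed, after adding this noise, the exact score and any $e^{-d}$-accurate oracle differ by at most $e^{-d/2}$ in total variation per query.

### 3.2 Dependence on the time horizon

We say that $p_{\rm data}$ has *radius at most $R$* if $\varepsilon\log\mathbb E e^{|Y|/\varepsilon}\le R$. This includes all laws supported in the ball of radius $R$.

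**Theorem 2.** *There exist $c,C>0$ such that the following holds. Let $\varepsilon\ge1$ and $r=R/\varepsilon$, with $C\le r\le\sqrt d$. Consider the problem of sampling $\pi^\varepsilon$ within $1/3$ in total variation, for all data distributions on $\mathbb R^d$ of radius at most $R$.*

*(a) With $e^{-cr^2}$-accurate scores, at least $e^{cr^2}$ queries are necessary.*

*(b) Without scores, $e^{Cr^2}$ samples are sufficient.*

In this range, polynomially many queries suffice if and only if

$$T\ge\log R-\tfrac12\log\log d-O(1).$$

The process (1) forgets a starting point of norm $R$ at time $\log R+O(1)$. Shortening this horizon by $\Delta$ thus costs $\exp[\Theta(e^{2\Delta})]$ queries in the worst case, until the exponent reaches order $d$.

### 3.3 Polynomial-size generators

The preceding results concern finding the SB. We next ask whether a small generator for it exists at all. We use a standard assumption.

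**A1.** *There are polynomial-time computable permutations $f_n$ of $\{0,1\}^n$ which no polynomial-size circuit family inverts, on a uniform input, with probability at least $1/2$ for infinitely many $n$.*

Circuits read polynomially many bits of their real inputs.

**Theorem 3.** *Assume A1 and let $K\in\mathbb N$. There are data densities on $\mathbb R^d$, for large even $d$, with the following properties.*

*(a) The second moment and $\sup_{t,x}\|\nabla^2\log p_t(x)\|$ are polynomial in $d$. An $e^{-d}$-accurate oracle can be evaluated in time polynomial in $d$, $t$ and the bit length of the query.*

*(b) Fix any horizons $T_d\in[0,K\log d]$ and any polynomial-size family of randomized circuits, with output $\hat Y$ on input $X\sim\gamma$. For all large even $d$, there is no coupling under which $(X,Y)\sim\pi^\varepsilon$ and $\mathbb P(|\hat Y-Y|\le1)\ge2/3$.*

A polynomial-size drift network run for polynomially many steps is such a circuit. For these data, the approximation hypothesis behind SGM holds, while no choice of weights lets such a network generate the SB from the prior.

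### 3.4 Lipschitz generators

In Theorems 1 and 3 the Lipschitz constant of the score grows with $d$. Our last result has dimension-free regularity and needs no assumption.

**Theorem 4.** *There exist $c,C>0$ such that, for any $d\ge C$, there is a smooth even density $p_{\rm data}$ on $\mathbb R^d$ with the following properties.*

*(a) For all $t\ge0$, $\|\nabla^2\log(p_t/\gamma)\|\le Ce^{-2t}$.*

*(b) Let $\varepsilon\in[0,c]$ and $\Phi:\mathbb R^d\times\mathbb R^{d'}\to\mathbb R^d$, with $d'$ arbitrary. If the law of $(X,\Phi(X,\xi))$, where $X\sim\gamma$, is within $c\sqrt d$ of $\pi^\varepsilon$ in $\mathcal W_2$, then $\operatorname{Lip}(\Phi)\ge c\sqrt d$.*

The probability flow has velocity $-\nabla\log(p_t/\gamma)$, which here vanishes at the origin. By (a) and Grönwall's lemma, it converges to an $e^{C/2}$-bi-Lipschitz map from $p_{\rm data}$ to $\gamma$. In particular, $p_{\rm data}$ satisfies a logarithmic Sobolev inequality with a universal constant.

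By (b), the Brenier map from $\gamma$ to $p_{\rm data}$ is at distance at least $c\sqrt d$ in $\mathrm L^2(\gamma)$ from every map with Lipschitz constant below $c\sqrt d$. So the dimension-free bound of Caffarelli (2000) does not extend, even approximately, from strongly log-concave targets to bi-Lipschitz images of the Gaussian.

There is also a consequence for drifts. An Euler–Maruyama scheme with $K$-Lipschitz drifts defines a generator with $\operatorname{Lip}(\Phi)\le e^{KT}(1+\sqrt{2T})$. For large $d$ it can approximate this SB only if $KT\ge\frac13\log d$.

## 4 Discussion

SGM is the first iteration of IPF, but it can be exponentially easier than the limit. In the worst case the scores change the query complexity of the SB by at most a constant factor in the exponent. Regularity of the scores does not pass to the bridge either. A guarantee for learned bridges must therefore use structure beyond that which makes SGM work.

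Our bounds are worst-case and asymptotic, and the constants are very small. They concern the SB coupling. They do not prevent a method from producing a good generative model with some other coupling.

Two questions remain open. The first is whether an unconditional superpolynomial query bound, at high accuracy, holds under the regularity of Theorem 4(a). The second is whether scores for *all* noise covariances would make the SB tractable. Our constructions use the isotropy of the noise, so a positive answer would suggest training denoisers on anisotropic noise.

## A Organization of the supplementary

Appendix B contains two lemmas shared by both constructions. Appendix C builds the lattice densities and analyzes their scores and bridges. Theorems 1 to 4 are proved in Appendices D to G, in that order. Appendix G does not use Appendix C.

## B Gaussian windows and transport costs

For a bounded function $g$, write $g_S=g*\gamma_S$.

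**Lemma 5.** *Let $\Sigma\succ0$ and $S\succeq0$ be diagonal, and set $P=\Sigma(\Sigma+S)^{-1}$. Let $g>0$ be bounded and continuous, and let $Y\sim\nu=\gamma_\Sigma\, g/Z$. Then $Z=g_\Sigma(0)$ and*

$$(\nu*\gamma_S)(y)=\gamma_{\Sigma+S}(y)\frac{g_{PS}(Py)}Z,\qquad\mathbb Ee^{\langle\zeta,Y\rangle}=e^{\langle\zeta,\Sigma\zeta\rangle/2}\frac{g_\Sigma(\Sigma\zeta)}Z.\tag{5}$$

*Suppose that $g$ is smooth and that $p_{\rm data}$ is the law of $bY$, where $b\ge1/L$ and $L^2=\|\Sigma\|$. Take $S=\sigma^2\mathbf I$ with $\sigma^2=(e^{2t}-1)/b^2$. Then*

$$\nabla\log p_t(x)=-\Sigma_t^{-1}x+A_t(\nabla\log g_{PS})(A_tx),\tag{6}$$

*where $\Sigma_t=e^{-2t}b^2\Sigma+(1-e^{-2t})\mathbf I$ and $A_t=e^tP/b$. Moreover $\|A_t\|\le L$, and $\|A_t\|=Le^{-t}$ if $b=1/L$.*

*Proof.* Completing squares gives (5). Since $p_t$ is the law of $be^{-t}(Y+\sigma\xi)$, (6) follows. With $\beta=bL\ge1$ we have $\|A_t\|=L\beta e^t/(\beta^2+e^{2t}-1)$. The denominator is at least $\max(\beta,e^t)^2\ge\beta e^t$. ∎

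Split $\mathbb R^d$ into two blocks of dimensions $n_1$ and $n_2$. For $\alpha_1\ge\alpha_2\ge1$, define

$$\ell(x,y)=\sum_{j=1}^2\frac{|y_j-\alpha_jx_j|^2}{2\alpha_j},\qquad\mathcal J_\varepsilon=\min\{\mathbb E\ell(X,Y)+\varepsilon I(X;Y)\},$$

where the minimum is over couplings of $\gamma$ and the law of $Y$. The cost $\ell$ differs from $\frac12|x-y|^2$ by a function of $x$ plus a function of $y$. The minimizer is therefore $\pi^\varepsilon$.

**Lemma 6.** *Let $Q\ge10^4$ and $h_1,h_2>0$. Set $X'_j=(Y_j+h_j\xi_j)/\alpha_j$, and let $D$ be the Kullback–Leibler divergence of the law of $X'$ from $\gamma$. Assume that*

$$h_j^2/\alpha_j\le Q^{-2},\qquad\alpha_j/h_j\le2Q^5,\qquad\alpha_1D\le d/Q^2.$$

*Then for any $\varepsilon\in[0,Q^{-3}]$ we have $\mathcal J_\varepsilon\le4d/Q^2$. In particular $\mathbb E_{\pi^\varepsilon}|Y_2-\alpha_2X_2|^2\le8\alpha_2d/Q^2$.*

*Proof.* We use the inequality $\mathcal W_2^2(\cdot,\gamma)\le2\operatorname{KL}(\cdot|\gamma)$ of Talagrand (1996). It gives $X\sim\gamma$ with $\mathbb E|X-X'|^2\le2D$, and we may take $X$ independent of $Y$ given $X'$. Then

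$$\mathbb E\ell(X,Y)\le2\mathbb E\ell(X',Y)+\alpha_1\mathbb E|X-X'|^2\le\sum_jn_jh_j^2/\alpha_j+2\alpha_1D\le3d/Q^2.$$

The differential entropy of $X'$ is at most $\frac d2\log(2\pi)+\frac12\mathbb E|X'|^2$, and $\mathbb E|X'|^2\le2d+4D$. By data processing,

$$I(X;Y)\le I(X';Y)\le\sum_jn_j\log(\alpha_j/h_j)+d/2+2D\le d\{\log(2Q^5)+1\}\le dQ.$$

Multiplying by $\varepsilon\le Q^{-3}$ and adding gives the result. ∎

## C Lattice densities

Throughout this section $n$ exceeds a universal constant and $\delta=e^{-16n}$.

### C.1 Periodized Gaussians

Let $\lambda\in(0,1]$. A lattice $\mathcal L\subset\mathbb R^n$ is *$\lambda$-admissible* if its nonzero vectors have length at least $\lambda\sqrt n$ and those of its dual $\mathcal L^*$ have length at least $\sqrt n$.

We use two examples. The lattice $\mathbb Z^n/n$ is $n^{-3/2}$-admissible. The Conway–Thompson theorem (Milnor and Husemoller, 1973, Theorem II.9.5) gives self-dual lattices whose squared minimal length is at least $(1-o(1))n/(2\pi e)$. Dividing one by $5$ gives a $\frac1{25}$-admissible lattice.

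Let $|\mathcal L|$ be the covolume, and set

$$\theta_s(z)=|\mathcal L|\sum_{k\in\mathcal L}\varphi_s(z-k).$$

This is the density of $s\xi$ modulo $\mathcal L$ with respect to the uniform law.

**Lemma 7.** *Let $\mathcal L$ be $\lambda$-admissible.*

*(a) For $s\ge1$, $|\theta_s-1|\le\delta$.*

*(b) For $q\in\mathbb N$, $q^{-n}\sum_{a\in\mathcal L/q\mathcal L}\theta_s(z-a/q)=\theta_{qs}(qz)$. In particular $\theta_s\le2q^n$ for $s\ge1/q$.*

*(c) $\operatorname{vol}B(0,\lambda\sqrt n/2)\le|\mathcal L|\le1$.*

*Proof.* Comparing volumes shows that any lattice of minimal length at least $\rho$ satisfies

$$\#\{k:\ j\rho\le|k|<(j+1)\rho\}\le(2j+3)^n.\tag{7}$$

By Poisson summation and (7), for $s\ge1$,

$$|\theta_s-1|\le\sum_{k\in\mathcal L^*\setminus\{0\}}e^{-2\pi^2|k|^2}\le\sum_{j\ge1}(2j+3)^ne^{-2\pi^2j^2n}\le\delta.$$

Part (b) follows from $\varphi_s(z)=q^n\varphi_{qs}(qz)$ and (a). The lower bound in (c) is the packing bound. The same bound for the dual gives $|\mathcal L|^{-1}\ge\operatorname{vol}B(0,\sqrt n/2)\ge1$. ∎

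### C.2 The construction

Fix a $\lambda$-admissible $\mathcal L$ and an integer $Q$ with $10^4/\lambda\le Q\le n^5$. Let $\Gamma=\mathcal L/Q\mathcal L$, which has $Q^n$ elements. For $F:\Gamma\to\Gamma$, widths $s=(s_1,s_2)$ and $y=(y_1,y_2)\in\mathbb R^{2n}$, set

$$\begin{aligned}g^s(y)&=e^{-n}+Q^{-n}\sum_{a\in\Gamma}\theta_{s_1/Q^3}\Big(\frac{y_1}{Q^3}-\frac aQ\Big)\,\theta_{s_2}\Big(y_2-\frac{F(a)}Q\Big)\\&=e^{-n}+|\mathcal L|\,Q^{2n}\sum_{k\in\mathcal L}\varphi_{s_1}(y_1-Q^2k)\,\theta_{s_2}\Big(y_2-\frac{F(k)}Q\Big).\end{aligned}\tag{8}$$

In the second line $F(k)$ is the value of $F$ at the class of $k$. Convolving $g^s$ with a Gaussian that is isotropic in each block adds its variances to $s_1^2$ and $s_2^2$. Define

$$\nu_F=\gamma_\Sigma\,g^{(2/Q,\,2/Q)}/Z,\qquad\Sigma=\operatorname{diag}(Q^{16}\mathbf I_n,\,4\mathbf I_n).$$

**Lemma 8.** *For every $F$, and $Y\sim\nu_F$, the following hold.*

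*(a) Suppose $s_1\ge Q^3$. If $s_2\ge1$, or if $F$ is bijective and $s_2\ge1/Q$, then $|g^s/Z-1|\le5\delta$.*

*(b) We have $\mathbb Ee^{\langle\zeta,Y\rangle}\le2e^{\langle\zeta,\Sigma\zeta\rangle/2}$. The moments $\mathbb E|Y_1|^2$ and $\mathbb E|Y_2|^2$ are within $1$ of $nQ^{16}$ and $4n$.*

*(c) One evaluation of $F$ suffices to sample $\nu_F$ within $5\delta$ in total variation.*

*(d) With probability at least $1-5e^{-n/2}$, there is $a\in\Gamma$ such that*

$$\operatorname{dist}(Y_1,\,Q^2a+Q^3\mathcal L)\le4\sqrt n/Q,\qquad\operatorname{dist}(Y_2,\,F(a)/Q+\mathcal L)\le4\sqrt n/Q.$$

*Proof.* (a) In the first line of (8), each first factor is within $\delta$ of $1$. The average over $a$ of the second factors is also within $\delta$ of $1$. This follows from Lemma 7(a) if $s_2\ge1$, and from Lemma 7(a) and (b) in the bijective case. Thus $g^s-e^{-n}\in[(1-\delta)^2,(1+\delta)^2]$. By Lemma 5, $Z$ is a value of $g^s$ with $s_1\ge Q^8$ and $s_2\ge2$, so it obeys the same bounds.

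(b) The first claim follows from (5) and (a). Next, note that

$$4Q^{-2}+Q^6/(1+Q^{-10})\ge Q^6.\tag{9}$$

By (5), (9) and (a), the density of $Y+(Q^3\xi_1,2\xi_2)$ is within a factor $1\pm5\delta$ of the centered Gaussian density with block variances $Q^{16}+Q^6$ and $8$. The error in each second moment is at most $10\delta nQ^{16}\le1$.

(c) By (8), $\nu_F$ is a mixture of $\gamma_\Sigma$ and of product measures indexed by $a\in\Gamma$. Component $a$ depends on $F$ only through $F(a)$. By Lemma 7(a), its unnormalized weight is $Q^{-n}$ up to a factor in $[(1-\delta)^2,(1+\delta)^2]$. Replace these weights by $Q^{-n}$, choose a component, and sample it.

(d) The component $\gamma_\Sigma$ has weight at most $e^{-n}$. In component $a$, the density of $Y_2$ modulo $\mathcal L$ is proportional to $\theta_2(\cdot)\,\theta_{2/Q}(\cdot-F(a)/Q)$. It is therefore at most twice that of $F(a)/Q+2\xi/Q$. Likewise, the density of $Y_1/Q^3$ modulo $\mathcal L$ is at most twice that of $a/Q+2\xi/Q^4$. Now use $\mathbb P(|\xi|>2\sqrt n)\le e^{-n/2}$. ∎

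### C.3 Simulating the scores

**Proposition 9.** *Let $p_{\rm data}$ be the law of $bY$, where $Y\sim\nu_F$ and $b\ge Q^{-8}$. There is an $e^{-4n}$-accurate oracle each of whose values can be computed with at most one evaluation of $F$. Moreover, $\|\nabla^2\log p_t\|\le Q^{16}(1+H)$, where $H=20Q^2n\log Q$.*

*Proof.* By (6), we need to approximate $\nabla\log g^s$ at a given point $z$, where

$$s_1^2=\frac4{Q^2}+\frac{\sigma^2Q^{16}}{Q^{16}+\sigma^2},\qquad s_2^2=\frac4{Q^2}+\frac{4\sigma^2}{4+\sigma^2}.$$

*Step 1: a Hessian bound.* Let $e^{-n}\le f\le5Q^{4n}$ and $h=f*\varphi_{1/Q}$. Then

$$\nabla^2\log h(y)=Q^2(\operatorname{Cov}(W)-\mathbf I),$$

where $W$ has density proportional to $f(y+w/Q)\gamma(w)$. The density of $W$ with respect to $\gamma$ is at most $5Q^{4n}e^n$. For a unit vector $v$, Jensen's inequality gives

$$\mathbb E\langle v,W\rangle^2\le4\log\mathbb Ee^{\langle v,W\rangle^2/4}\le4\log(5\sqrt2\,Q^{4n}e^n).$$

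Hence $\|\nabla^2\log h\|\le H$.

By Lemma 7(b), whenever $s'_1,s'_2\ge1/Q$,

$$g^{s'}(y)\le e^{-n}+2Q^n\,\theta_{s'_1/Q^2}(y_1/Q^2)\le5Q^{4n}.$$

Since $s_1,s_2\ge2/Q$, the Hessian bound applies to $g^s$. With (6), this proves the last claim of the proposition. The Hessian bound applies in the same way to both functions $\hat g$ defined below.

*Step 2: large noise.* Suppose $\sigma\ge2$. Then $s_2\ge1$. Set

$$\hat g(y)=e^{-n}+\theta_{s_1/Q^2}(y_1/Q^2),$$

which does not depend on $F$. Lemma 7 gives $|\log g^s-\log\hat g|\le2\delta$ everywhere.

*Step 3: small noise.* Suppose $\sigma<2$. Then $2/Q\le s_1\le3$. Let $Q^2k_0$ be a nearest point of $Q^2\mathcal L$ to $z_1$, with ties broken by a fixed rule. Define $\hat g$ by keeping only $e^{-n}$ and the term $k=k_0$ in the second line of (8). This uses one value of $F$.

The lattice $Q^2\mathcal L$ has minimal length at least $Q\sqrt n$. For $|y-z|\le1$ and $k\ne k_0$,

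$$|y_1-Q^2k|\ge Q^2|k-k_0|/2-1\ge Q^2|k-k_0|/3.$$

We also have $\varphi_{s_1}(x)\le Q^ne^{-|x|^2/18}$, $\theta_{s_2}\le2Q^n$ and $|\mathcal L|\le1$. By (7),

$$0\le g^s(y)-\hat g(y)\le2Q^{4n}\sum_{j\ge1}(2j+3)^ne^{-j^2Q^2n/162}\le e^{-n}\delta.$$

Since $\hat g\ge e^{-n}$, we obtain $|\log g^s-\log\hat g|\le2\delta$ on $B(z,1)$.

*Step 4: from values to gradients.* In both cases $\log g^s-\log\hat g$ is bounded by $2\delta$ on $B(z,1)$, and its Hessian is bounded by $2H$. Taylor's formula with step $\sqrt\delta$ gives

$$|\nabla\log g^s(z)-\nabla\log\hat g(z)|\le(4+H)\sqrt\delta.$$

Substituting $\hat g$ in (6) gives an oracle with error at most $Q^8(4+H)e^{-8n}$. This is at most $e^{-4n}$ because $Q\le n^5$. ∎

### C.4 The bridge detects the range of $F$

Set $\alpha_1=(Q^{16}+Q^6)^{1/2}$ and $\alpha_2=(4+Q^{-2})^{1/2}$.

**Proposition 10.** *Let $Y\sim\nu_F$ and $\varepsilon\in[0,Q^{-3}]$.*

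*(a) If $F$ is bijective, then $\mathcal J_\varepsilon\le8n/Q^2$ and $\mathbb E_{\pi^\varepsilon}|Y_2-\alpha_2X_2|^2\le33n/Q^2$.*

*(b) If $|F(\Gamma)|\le2^n$, then under any coupling with $X\sim\gamma$ we have $|Y_2-\alpha_2X_2|\ge\lambda\sqrt n/16$ with probability $1-o(1)$. In particular $\mathcal J_\varepsilon\ge\lambda^2n/2000$.*

*Proof.* (a) Apply Lemma 6 with $h_1=Q^3$ and $h_2=1/Q$. By (5), (9) and Lemma 8(a), the density of $X'$ with respect to $\gamma$ is at most $1+5\delta$. Thus $D\le5\delta$, and all three hypotheses hold.

(b) Let $\mathcal S=\bigcup_{a\in\Gamma}(F(a)/Q+\mathcal L)$, a union of at most $2^n$ cosets of $\mathcal L$. By Lemma 7(a) and (c),

$$\mathbb P\big(\operatorname{dist}(\alpha_2X_2,\mathcal S)\le\lambda\sqrt n/8\big)\le2\cdot2^n\,\frac{\operatorname{vol}B(0,\lambda\sqrt n/8)}{\operatorname{vol}B(0,\lambda\sqrt n/2)}=2^{1-n}.$$

By Lemma 8(d), $\operatorname{dist}(Y_2,\mathcal S)\le4\sqrt n/Q\le\lambda\sqrt n/16$ with probability $1-o(1)$. The triangle inequality gives the first claim. The second follows from $\ell(x,y)\ge|y_2-\alpha_2x_2|^2/(2\alpha_2)$. ∎

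## D Proof of Theorem 1

Take $\lambda=1/25$, $Q=250000$, $c=Q^{-11}$ and $n=\lfloor d/2\rfloor$. Let $\mathscr D_d$ consist of the laws of $Y/Q^8$, where $Y\sim\nu_F$ and $F$ is arbitrary. If $d$ is odd, append an independent standard Gaussian coordinate. This adds a known factor to the bridge, so we may assume $d=2n$. The bounds (4) follow from Lemma 8(b) and Proposition 9.

By scaling, parameter $\varepsilon\le c$ for $Y/Q^8$ corresponds to parameter $Q^8\varepsilon\le Q^{-3}$ for $Y$. Proposition 10 therefore applies.

*Two indistinguishable instances.* Let $F_0$ be a uniform permutation of $\Gamma$. Let $F_1=F_0\circ h$, where $h$ is an independent uniform function from $\Gamma$ to a fixed subset of size $2^n$.

Consider an algorithm making $N$ adaptive evaluations, without repetition. Until two evaluated points collide under $h$, each answer for $F_1$ is uniform among the values not yet returned, exactly as for $F_0$. A collision has probability at most $N^22^{-n}$.

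Now give the algorithm samples and the oracle of Proposition 9, which is $e^{-d}$-accurate. By that proposition and Lemma 8(c), each query can be simulated with one evaluation of $F$, at a total variation cost of at most $5\delta$. For $N\le e^{cd}$, the output laws under $F_0$ and $F_1$ thus differ in total variation by at most

$$N^22^{-n}+10N\delta=o(1).\tag{10}$$

*Problem (a).* Suppose the algorithm solves (a) and returns $(\hat X,\hat Y)$. Accept if

$$|Q^8\hat Y_2-\alpha_2\hat X_2|\le\lambda\sqrt n/32.$$

An error of $c\sqrt d$ in the pair changes the left side by at most $\lambda\sqrt n/64$.

For $F_0$, Proposition 10(a) and Markov's inequality give $|Y_2-\alpha_2X_2|\le\lambda\sqrt n/64$ with probability at least $0.99$. The test accepts with probability at least $2/3-0.01$. For $F_1$, Proposition 10(b) shows that it accepts with probability at most $1/3+o(1)$. This contradicts (10).

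*Problem (b).* Expanding the squares gives

$$\mathcal V_\varepsilon=Q^{-8}\mathcal J_{Q^8\varepsilon}+n+\frac{\mathbb E|Y|^2}{2Q^{16}}-Q^{-8}\sum_{j=1}^2\Big(\frac{\mathbb E|Y_j|^2}{2\alpha_j}+\frac{n\alpha_j}2\Big).$$

By Lemma 8(b), the terms after the first are together within $2$ of a number independent of $F$. By Proposition 10, every value under $F_1$ exceeds every value under $F_0$ by at least

$$Q^{-8}n(\lambda^2/2000-8/Q^2)-4>2cd.$$

Thresholding the estimate again contradicts (10). ∎

## E Proof of Theorem 2

### E.1 Lower bound

Let $c_1$ be the constant $c$ of Appendix D, and set $k=\lfloor(c_1r/3)^2\rfloor\le d$. Let $\tilde Y$ have a law in $\mathscr D_k$, and define

$$Y=(\varepsilon\tilde Y/c_1,\ \varepsilon\xi/\sqrt d)\in\mathbb R^k\times\mathbb R^{d-k}.$$

We first check the radius. Averaging (4) over $\zeta\sim\mathcal N(0,\mathbf I/2)$ gives $\mathbb Ee^{|\tilde Y|^2/4}\le2^{1+k/2}\le e^k$. We have $|y|\le\sqrt k+|y|^2/(4\sqrt k)$, and $c_1\sqrt k\ge1$ for large $r$. Jensen's inequality therefore gives $\mathbb Ee^{|\tilde Y|/c_1}\le e^{2\sqrt k/c_1}$. Gaussian concentration gives $\mathbb Ee^{|\xi|/\sqrt d}\le e^2$. Hence

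$$\mathbb Ee^{|Y|/\varepsilon}\le e^{2r/3+2}\le e^r.$$

By the two properties in Section 2.2, the first factor of $\pi^\varepsilon$ is, after rescaling, the bridge for $\tilde Y$ with parameter $c_1$. A sampler within $1/3$ in total variation thus solves problem (a) of Theorem 1 in dimension $k$.

Proposition 9 covers the dilation by $\varepsilon/c_1\ge1$, and the score of the Gaussian factor is known. The argument of Appendix D then shows that more than $e^{c_1k}$ queries are needed at accuracy $e^{-k}$. This proves (a) with $c=c_1^3/10$.

### E.2 Upper bound

Rescale so that $\varepsilon=1$, and write $\nu=p_{\rm data}$ and $\pi=\pi^1$. The radius condition gives $\mathbb E|Y|\le r$ and $\mathbb P(|Y|>r+t)\le e^{-t}$. In particular $m:=\mathbb E|Y|^2\le4r^2$.

*Potentials.* The cost is integrable, so $\pi$ has a density

$$p(x,y)=e^{\langle x,y\rangle-u(x)-v(y)}$$

with respect to $\gamma\otimes\nu$, where $u\in\mathrm L^1(\gamma)$ and $v\in\mathrm L^1(\nu)$ (Nutz, 2021, Section 4). For a joint law $\rho$, let $J(\rho)=I(X;Y)-\mathbb E\langle X,Y\rangle$. For couplings of $\gamma$ and $\nu$ we then have

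$$J(\rho)-J(\pi)=\operatorname{KL}(\rho|\pi),\qquad-J(\pi)=\gamma(u)+\nu(v)\le m/2.\tag{11}$$

The last inequality is the variational formula for entropy, applied conditionally on $Y$.

Jensen's inequality in the two marginal constraints gives $u(x)\ge\langle x,\mathbb EY\rangle-\nu(v)$ and $v(y)\ge-\gamma(u)$. Consequently

$$\int p(x,y)^2\,\gamma(\mathrm dx)\le\exp[m+2|y-\mathbb EY|^2].\tag{12}$$

*The algorithm.* Draw $N=\lceil e^{23r^2}\rceil$ samples $y_1,\dots,y_N$, with empirical law $\nu_N$. Return a draw from the bridge $\pi_N$ between $\gamma$ and $\nu_N$. The output law $\bar\pi=\mathbb E\pi_N$ couples $\gamma$ and $\nu$. Joint convexity of the divergence gives $J(\bar\pi)\le\mathbb EJ(\pi_N)$.

*A competitor for $\pi_N$.* Choose $i$ uniformly and draw $X'\sim\pi(\cdot|y_i)$. Let $\mu_N$ be the law of $X'$ given the samples. Then

$$I(X';y_i)\le N^{-1}\sum_{j=1}^N\operatorname{KL}(\pi(\cdot|y_j)|\gamma).$$

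Transport $X'$ optimally to $\gamma$, as in Lemma 6. Data processing, Talagrand's inequality, the Cauchy–Schwarz inequality and (11) give

$$\operatorname{KL}(\bar\pi|\pi)\le\{2m\,\mathbb E\operatorname{KL}(\mu_N|\gamma)\}^{1/2}.$$

*Soft covering.* The last step is the soft covering estimate, which goes back to Wyner (1975). Use symmetry, then Jensen's inequality in $y_2,\dots,y_N$, then Jensen's inequality in $x$ together with (12). This yields

$$\mathbb E\operatorname{KL}(\mu_N|\gamma)\le\mathbb E\int p(x,y_1)\log\Big(1+\frac{p(x,y_1)}N\Big)\gamma(\mathrm dx)\le\mathbb E\log\Big(1+\frac{e^{m+2|Y-\mathbb EY|^2}}N\Big).$$

On $\{|Y|\le2r\}$ the exponent is at most $22r^2$, so this event contributes at most $e^{-r^2}$. Its complement has probability at most $e^{-r}$, and contributes at most $Cr^2e^{-r/2}$ by Cauchy–Schwarz. Thus $\operatorname{KL}(\bar\pi|\pi)\le Cr^2e^{-r/4}$. Pinsker's inequality proves (b) for large $r$. ∎

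## F Proof of Theorem 3

Let $d=2n$ and $\mathcal L=\mathbb Z^n/n$, and let $Q$ be the power of two in $(n^4,2n^4]$. Identify $\Gamma$ with $\{0,\dots,Q-1\}^n$. Let $F$ apply $f_n$ to the $n$ leading bits and leave all other bits unchanged. Then $F$ is a bijection.

For $v\in\mathbb R^n$, let $\beta(v)_i$ be the first binary digit of the fractional part of $nv_i$. The map $\beta$ is $\mathcal L$-periodic, and

$$\beta(F(a)/Q)=f_n(\beta(a/Q)).\tag{13}$$

Take $p_{\rm data}$ to be the law of $bY$, with $Y\sim\nu_F$ and $b=d^KQ^3$.

*Proof of (a).* The moment and Hessian bounds follow from Lemma 8(b) and Proposition 9.

For this lattice, nearest points are found by rounding and $\theta_s$ is a product of one-dimensional theta series. Each factor and its derivative can be evaluated to polynomially many bits by truncating the series or its Poisson dual. The function $\hat g$ of Proposition 9 lies in $[e^{-n},5Q^{4n}]$. Polynomial precision therefore suffices to evaluate the oracle with additional error $e^{-4n}$, and $2e^{-4n}\le e^{-d}$.

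*Proof of (b).* Since $\varepsilon\le e^{T_d}\le d^K$, we have $\varepsilon/b\le Q^{-3}$. Let $(X,bY)$ be distributed as the bridge. By Lemma 8(d), Proposition 10(a) and Markov's inequality, with probability $1-o(1)$ there is $a\in\Gamma$ such that

$$\operatorname{dist}(Y_1,\,Q^2a+Q^3\mathcal L)\le1,\qquad\operatorname{dist}(\alpha_2X_2,\,F(a)/Q+\mathcal L)\le n/Q.$$

By Lemma 7(a), the probability that some coordinate of $n\alpha_2X_2$ is within $n^2/Q$ of $\frac12\mathbb Z$ is $O(n^3/Q)=o(1)$. Outside this event, (13) gives

$$\beta(\alpha_2X_2)=f_n(\beta(a/Q)).$$

The lattice $Q^2\mathcal L$ has spacing $Q^2/n>4$. If $|\hat Y-bY|\le1$, then rounding $\hat Y_1/b$ to this lattice recovers $a$. A generator admitting the coupling in (b) thus finds $f_n^{-1}(\beta(\alpha_2X_2))$ from $X\sim\gamma$ with probability at least $2/3-o(1)$.

By independence and symmetry, $\beta(\alpha_2X_2)$ is uniform on $\{0,1\}^n$. Given a uniform challenge $w$, sample $X\sim\gamma$ conditionally on $\beta(\alpha_2X_2)=w$, by rejection in each coordinate. The bits read by the circuit can be produced in polynomial time with total variation error $o(1)$. Running the generator then inverts $f_n$ with probability at least $2/3-o(1)$. If this happened for infinitely many $d$, fixing the random bits would contradict A1. ∎

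## G Proof of Theorem 4

Let $m=\lfloor d/101\rfloor$ and $n=d-m$, so that $n/101\le m\le n/100$ for large $d$. Fix $\tau=10^{-4}$. We first choose $Q$ large, independently of $d$, and then take $d$ large.

Define the $1$-periodic function

$$\psi(w)=\tau^2+(1-\tau^2)\sum_{j\in\mathbb Z}\varphi_\tau(w-j),$$

and set $\Psi(w)=\prod_{i=1}^n\psi(w_i)$. The Fourier coefficients of $\psi$ satisfy $\hat\psi(0)=1$ and $0\le\hat\psi(j)\le e^{-2\pi^2\tau^2j^2}$. For a matrix $B\in\mathbb R^{n\times m}$, let

$$\nu(y)=\gamma_\Sigma(y)\,\Psi(y_2-By_1/Q)/Z,\qquad\Sigma=\operatorname{diag}(Q^{12}\mathbf I_m,\,Q^2\mathbf I_n).$$

We take $p_{\rm data}$ to be the law of $Y/Q^6$, with $Y\sim\nu$. This density is smooth and even.

### G.1 Choice of the matrix

Call an $n\times(m+1)$ matrix *spread* if its norm is at most $2$ and every submatrix formed by at least $0.99n$ rows has smallest singular value at least $1/2$.

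**Lemma 11.** *There is $B$ with $\|B\|\le2$ such that $[B,\ \xi/\sqrt n]$ is spread with probability at least $0.99$, and*

$$\Xi:=\sum_{k\in\mathbb Z^n}e^{-2\pi^2\tau^2|k|^2-\pi^2Q^2|B^\top k|^2}\le4\exp[3ne^{-Q/202}].$$

*Proof.* Give $B$ independent $\mathcal N(0,1/n)$ entries. For an $N\times N'$ standard Gaussian matrix with $N\ge N'$, each of the events $s_{\min}<\sqrt N-\sqrt{N'}-t$ and $s_{\max}>\sqrt N+\sqrt{N'}+t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

There are at most $(100e)^{n/100}\le e^{0.057n}$ sets of $\lceil0.99n\rceil$ rows. Take $t=0.35\sqrt n$, so that $t^2/2>0.061n$. A union bound shows that $[B,\xi/\sqrt n]$ is spread with probability $1-o(1)$. By Fubini's theorem, the first two requirements hold with probability $1-o(1)$ over $B$.

For the third, we use

$$\mathbb Ee^{-\pi^2Q^2|B^\top k|^2}\le(1+Q^2|k|^2/n)^{-m/2}.$$

If $|k|^2\le n/Q$, concavity of the logarithm gives $\log(1+Q^2|k|^2/n)\ge Q|k|^2/n$. These $k$ contribute at most

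$$\sum_ke^{-Q|k|^2/202}\le\exp[3ne^{-Q/202}]$$

to $\mathbb E\Xi$. The remaining $k$ contribute at most $Q^{-n/202}(1+1/\tau)^n\le1$. By Markov's inequality, the third requirement holds with probability at least $1/2$. ∎

### G.2 Regularity of the scores

We split the Gaussian convolution into an isotropic part and a remainder, as in Bauerschmidt and Bodineau (2019). Write $\Psi*\varphi_s=e^{h_s}$. The function $h_s$ is a sum of functions of one coordinate. The bound $\psi\ge\tau^2$ and the Fourier bounds give

$$\|\nabla^2h_s\|\le Ke^{-s^2},$$

where $K$ depends only on $\tau$.

The function $g_{PS}$ in (6) is

$$g_{PS}(z)=\mathbb E\exp\big[h_{s_2}\big(w+s_1B\xi/Q\big)\big],\qquad w=z_2-Bz_1/Q,$$

where $s_1\le\min(\sigma,Q^6)$ and $s_2^2=\sigma^2Q^2/(\sigma^2+Q^2)\ge\min(\sigma,Q)^2/2$. Put $\kappa=Ke^{-s_2^2}$. Treating $\sigma\le Q$ and $\sigma\ge Q$ separately, for large $Q$ we obtain

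$$\kappa\,\|s_1B/Q\|^2\le4K\max\{Q^{-2},\ Q^{10}e^{-Q^2/2}\}\le1/2.$$

The law of $\xi$ tilted by $\exp[h_{s_2}(w+s_1B\xi/Q)]$ is therefore $\frac12$-strongly log-concave. Its Poincaré constant is at most $2$.

Under this tilted law, the Hessian of $\log g_{PS}$ in $w$ equals $\mathbb E\nabla^2h_{s_2}+\operatorname{Cov}(\nabla h_{s_2})$. Its norm is at most $\kappa+2\kappa^2\|s_1B/Q\|^2\le2K$. The linear map $z\mapsto w$ has norm at most $2$, so $\|\nabla^2\log g_{PS}\|\le8K$.

Finally, apply Lemma 5 with $b=Q^{-6}$. We get

$$\|\nabla^2\log(p_t/\gamma)\|\le\|\mathbf I-\Sigma_t^{-1}\|+8KQ^{12}e^{-2t}\le(Q^{10}+8KQ^{12})e^{-2t},$$

which proves (a).

### G.3 The bridge finds nearby lattice points

Let $\varepsilon\le Q^{-9}$, and let $(X,Y/Q^6)\sim\pi^\varepsilon$. We apply Lemma 6 with

$$h_1=Q^2,\quad h_2=1/Q,\quad\alpha_1=(Q^{12}+Q^4)^{1/2},\quad\alpha_2=(Q^2+Q^{-2})^{1/2}.$$

Its first two hypotheses are immediate.

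For the third, the first block of $PS$ in (5) is at least $Q^4/2$. Expanding $\Psi$ in a Fourier series shows that the density of $X'$ with respect to $\gamma$ is at most $\Xi/Z$. Integrating first in $y_2$ gives $Z\ge(1-3e^{-2\pi^2Q^2})^n$. Hence $D\le\log4+4ne^{-Q/202}$, and $\alpha_1D\le d/Q^2$ for large $Q$ and then large $d$. Lemma 6 yields

$$\mathbb E|Y_2-\alpha_2X_2|^2\le10n/Q.$$

Conditionally on $Y_1$, each coordinate of $Y_2-BY_1/Q$ has density at most $2\psi$ modulo $1$. It follows that

$$\mathbb E\operatorname{dist}(Y_2-BY_1/Q,\ \mathbb Z^n)^2\le3\tau^2n.$$

Now let $\Phi$ be Lipschitz and satisfy the hypothesis of (b). Write $\omega=(X,\xi)$, let $\Phi_1$ be the first block of $\Phi$, and set

$$W(\omega)=\alpha_2X_2-Q^5B\,\Phi_1(\omega).$$

The function $(x,y)\mapsto\operatorname{dist}(\alpha_2x_2-Q^5By_1,\mathbb Z^n)$ is $3Q^5$-Lipschitz. For large $Q$ and small $c$, we conclude that

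$$\{\mathbb E\operatorname{dist}(W,\mathbb Z^n)^2\}^{1/2}\le\tau\sqrt{3n}+\sqrt{10n/Q}+3Q^5c\sqrt d\le2\tau\sqrt n.\tag{14}$$

### G.4 A forbidden range of distances

Let $\omega'$ be an independent copy of $\omega$. For $\eta\in[0,\pi/2]$, define

$$\Delta_\eta=W(\omega)-W(\omega\cos\eta+\omega'\sin\eta).$$

Both arguments are standard Gaussian. By (14) and Markov's inequality, with probability at least $0.9$,

$$\operatorname{dist}(\Delta_\eta,\mathbb Z^n)\le13\tau\sqrt n.\tag{15}$$

For $\eta>0$, the difference between the two $X_2$ inputs is $(2-2\cos\eta)^{1/2}\tilde\xi$, where $\tilde\xi$ is standard Gaussian. Thus $\Delta_\eta=\bar Bv$, where $\bar B=[B,\tilde\xi/\sqrt n]$ and $v$ is a random vector with last coordinate $\alpha_2\{n(2-2\cos\eta)\}^{1/2}$. By Lemma 11, $\bar B$ is spread with probability at least $0.99$.

Suppose that $\bar B$ is spread, that (15) holds and that $|\Delta_\eta|\le\sqrt n/20$. At most $n/100$ coordinates of $\Delta_\eta$ then have modulus at least $1/2$. Every other coordinate has modulus equal to its distance from $\mathbb Z$. Restricting $\bar B$ to those rows gives $|v|/2\le13\tau\sqrt n$, and hence

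$$|\Delta_\eta|\le2|v|\le52\tau\sqrt n<\sqrt n/100.$$

We have shown that for every $\eta$,

$$\mathbb P\big(0.01\sqrt n\le|\Delta_\eta|\le0.05\sqrt n\big)\le0.11.\tag{16}$$

The function $\eta\mapsto\mathbb E|\Delta_\eta|$ is continuous and vanishes at $0$. At $\pi/2$ it is at least $0.99\,\alpha_2\sqrt{2n}/2\ge\sqrt n$. Choose $\eta$ at which it equals $0.03\sqrt n$. By (16),

$$\operatorname{Var}|\Delta_\eta|\ge0.89\,(0.02)^2n\ge n/3000.$$

On the other hand, $|\Delta_\eta|$ is a $2\operatorname{Lip}(W)$-Lipschitz function of $(\omega,\omega')$. The Gaussian Poincaré inequality gives

$$n/3000\le4\operatorname{Lip}(W)^2\le4\{\alpha_2+2Q^5\operatorname{Lip}(\Phi)\}^2.$$

Since $Q$ is a universal constant, $\operatorname{Lip}(\Phi)\ge c\sqrt d$ for all large $d$, after decreasing $c$ if necessary. This proves (b). ∎
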